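# The Arity Hierarchy of Rumsfeld Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jie Fan has shown that, on proper bi-frames, Rumsfeld ignorance cannot be defined from first-order ignorance. We view this as the first step of a hierarchy whose $k$-th level expresses Rumsfeld ignorance of a list of $k$ questions, and we determine where the hierarchy stops on the fifteen standard classes of proper bi-frames. It stops at level 1 on the seven transitive classes and on the reflexive symmetric class, at level 2 on the reflexive class, and never on the other six. On the reflexive class, for $n\ge3$, the least number of Rumsfeld subformulas in a definition of the $n$-ary operator from the binary one is exactly $2^n$, and the least modal depth lies between $\log^*n$ and $\log^*n+8$. As an application, given infinitely many propositional variables, Fan's own language has an adequate first-order notion of bisimulation on exactly eight of the fifteen classes. On the other seven, equivalence of finite pointed bi-models is coNP-complete.

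**Keywords:** ignorance, Rumsfeld ignorance, definability, modal depth, bisimulation

## 1 Introduction

One may be ignorant about some matter without knowing that one is. Fine [7] makes this precise with the following notions, where $K$ stands for knowledge.

- (i) One is *ignorant whether* $\varphi$ if one knows neither $\varphi$ nor its negation: $I\varphi:=\neg K\varphi\land\neg K\neg\varphi$.
- (ii) One is *Rumsfeld ignorant of* $\varphi$ if this ignorance obtains but is not known: $I^R\varphi:=I\varphi\land\neg KI\varphi$.

Fan [5] takes $I$ and $I^R$ as primitives. If a single accessibility relation is used, then $I^R$ is definable from $I$, a result he credits to Yanjing Wang [5, Prop. 4]. He therefore interprets $I$ by a relation $R$, and the outer $K$ in (ii) by a relation $R^\bullet\supseteq R$. On these *proper bi-frames* he proves that $I^R$ is undefinable from $I$ [5, Prop. 8]. He also axiomatizes the resulting language $\mathbf{IRI}$ over all, serial and reflexive proper bi-frames.

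We ask how far this undefinability result extends. A matter often consists of several questions, and to be ignorant about it is to lack the answer to at least one of them. This suggests the following notion.

- (iii) One is *Rumsfeld ignorant of* $\varphi_1,\dots,\varphi_n$ if $I\varphi_1\lor\dots\lor I\varphi_n$ is true but not known.

In Fine's setting of $\mathbf{S4}$, this is equivalent to $I(I\varphi_1\lor\dots\lor I\varphi_n)$, a formula studied in [7, Thm. 7] and [5, Sec. 5]. Let $\mathbf{IRI}_k$ be the language with $I$ and the operators (iii) for $n\le k$. Fan's result says that $\mathbf{IRI}_1=\mathbf{IRI}$ is more expressive than $\mathbf{IRI}_0$. We consider the fifteen classes of proper bi-frames given by seriality, reflexivity, symmetry, transitivity and Euclideanness, and prove the following.

**(1)** Over each such class $C$, the hierarchy is strict up to level $h(C)$ and constant from there on, where $h$ is given by the table (Thm. 12).

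| $C$ | $h(C)$ |
|---|---|
| K4, KD4, S4, K45, KD45, KB4, S5, KTB | $1$ |
| KT | $2$ |
| K, KD, KB, KDB, K5, KD5 | $\omega$ |

**(2)** Where the hierarchy stops, we find the cost of defining the $n$-ary operator in $\mathbf{IRI}_k$, for $n>k\ge h(C)$ (Prop. 9, Thm. 17). On the transitive classes, one Rumsfeld subformula and modal depth 2 suffice. On KT and KTB, the least number of Rumsfeld subformulas is exactly $\lceil 2^n/(2^k-3)\rceil$ and $\lceil 2^n/(2^k-1)\rceil$, respectively. For fixed $k$, the least modal depth is $\log^*n+O(1)$ on KT and $\Theta(\log^*n)$ on KTB, where $\log^*$ is the iterated logarithm.

**(3)** The same threshold governs bisimulations, given infinitely many propositional variables (Thm. 23). For $k\ge h(C)$, first-order back-and-forth conditions characterize $\mathbf{IRI}_k$-equivalence of finite pointed bi-models, and this equivalence is decidable in polynomial time. For $1\le k<h(C)$ it is coNP-complete, and no first-order notion of bisimulation (Def. 18) is both sound on all bi-models and complete on finite ones. The negative case includes $\mathbf{IRI}$ over all three classes axiomatized in [5].

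Apart from [5], the closest work is that of Ding and Yang [3]. Adapting the neighbourhood bisimulations of [10], they give every unary bundled modality a bisimulation that quantifies over sets of states, and they prove a Hennessy–Milner theorem. They note that for some bundles their notion is not first-order definable, and that Rumsfeld ignorance lies outside the class for which they obtain simpler conditions. Result (3) concerns all first-order notions at once, and identifies the classes on which one exists. Its hardness proof uses hypergraph colouring, which van Benthem, ten Cate and Yang [1, Thm. 5.11] use to show that validity of the McKinsey axiom on a finite frame is coNP-complete.

The combinatorial tools behind (2) come from distributed computing. We use the colour reductions of Cole and Vishkin [2] and of Goldberg, Plotkin and Shannon [9], the weak colourings of Naor and Stockmeyer [13], and the lower-bound argument of Linial [12]. The correspondence between modal depth and rounds of communication is due to Hella et al. [11]. What we add is that defining one Rumsfeld operator from another is a colouring problem of this kind.

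Sec. 2 sets up the languages and their reading in terms of colourings. Sec. 3 proves the undefinability results and Sec. 4 the definability results. Sec. 5 gives lower bounds for the definitions. Sec. 6 treats bisimulations, and Sec. 7 lists some remaining questions.

## 2 Syntax and Semantics

Throughout, $\mathbf P$ is a countably infinite set of propositional variables.

**Definition 1 (Languages).** The language $\mathbf{IRI}_\omega$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid I\varphi\mid I^R(\varphi_1,\dots,\varphi_n),$$
where $p\in\mathbf P$ and $n\ge1$. The fragment $\mathbf{IRI}_k$ allows only $n\le k$. We also write $\mathcal L(I)$ for $\mathbf{IRI}_0$.

For a list $\vec\varphi=(\varphi_1,\dots,\varphi_n)$, put
$$I\vec\varphi:=I\varphi_1\lor\dots\lor I\varphi_n,\qquad A\vec\varphi:=I\vec\varphi\land\neg I^R\vec\varphi.$$
Thus $A$ expresses known ignorance. The *Rumsfeld subformulas* of a formula are its distinct subformulas of the form $I^R\vec\chi$. Its *depth* is the greatest number of nested modal operators, each $I$ and each $I^R$ counting as one.

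A *bi-model* $\mathcal M=\langle S,R,R^\bullet,V\rangle$ is a Kripke model $\langle S,R,V\rangle$ with a second binary relation $R^\bullet$. Dropping $V$ gives its *bi-frame*. Both are *proper* if $R\subseteq R^\bullet$. A *successor* always means an $R$-successor.

**Definition 2 (Bi-semantics).** Variables and Boolean connectives are interpreted as usual, and
$$\begin{array}{lll}
s\vDash I\varphi&\text{iff}&t\vDash\varphi\text{ and }u\nvDash\varphi\text{ for some }t,u\in R(s),\\
s\vDash I^R\vec\varphi&\text{iff}&s\vDash I\vec\varphi\text{ and }t\nvDash I\vec\varphi\text{ for some }t\in R^\bullet(s).
\end{array}$$

For lists of length one, this is the semantics of [5]. We write $s\approx s'$ if $s$ and $s'$ agree on all variables, and $s\equiv_ks'$ if they agree on all of $\mathbf{IRI}_k$.

A *standard class* consists of all proper bi-frames in which both relations have a given selection of the five properties listed in Sec. 1. There are fifteen standard classes, which we name after the corresponding modal logics.

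Write $\vec p=(p_1,\dots,p_n)$. A *definition of arity $n$* over a class $C$ is a formula equivalent to $I^R\vec p$ on all bi-models based on $C$. Since validity on $C$ is closed under substitution, a definition in $\mathbf{IRI}_k$ with $k<n$ lets us eliminate the $n$-ary operator from every formula.

A *colouring* is any function on the set of states. It *splits* a state $t$ if it is not constant on $R(t)$. We identify a list of $n$ formulas with the colouring that sends each state to its tuple of truth values in $\{0,1\}^n$. Let $N(s)=\{s\}\cup R^\bullet(s)$. The following is immediate from Def. 2.

**Fact 3.** In every bi-model:

- (a) $t\vDash I\vec\varphi$ iff $\vec\varphi$ splits $t$;
- (b) $s\vDash A\vec\varphi$ iff $\vec\varphi$ splits every state in $N(s)$;
- (c) $I^R\vec\varphi$ is equivalent to $I\vec\varphi\land\neg A\vec\varphi$.

**Remark 4.** If $R=R^\bullet$, Wang's result extends to all arities, since $I^R\vec\varphi$ is then equivalent to
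$$I\vec\varphi\land\bigvee_j\big(I(\neg I\vec\varphi\land\varphi_j)\lor I(\neg I\vec\varphi\land\neg\varphi_j)\big).$$
Indeed, each disjunct provides a successor that falsifies $I\vec\varphi$. Conversely, given such a successor and a $j$ with $I\varphi_j$ true, some other successor disagrees with it on $\varphi_j$, so one of the disjuncts holds. The hierarchy therefore arises only with the second relation.

Our lower bounds rest on the next observation.

**Lemma 5.** Suppose that $s\approx s'$, $R(s)=R(s')$ and $R^\bullet(s')=R^\bullet(s)\cup\{z\}$. If $\theta$ distinguishes $s$ from $s'$, then $\theta$ has a subformula $I^R\vec\chi$ such that $\vec\chi$ splits every state in $R^\bullet(s)$ and does not split $z$.

*Proof.* The two states agree on all variables and on all formulas $I\varphi$. Hence they disagree on some subformula $I^R\vec\chi$ of $\theta$. By Def. 2, this requires that $I\vec\chi$ hold throughout $R^\bullet(s)$ and fail at $z$. ∎

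## 3 Undefinability

By a *hypergraph* $G=(Y,E)$ we mean a nonempty set $Y$ of vertices with a set $E$ of edges, each edge being a set of two or three vertices. It is a *graph* if all edges have two vertices. It is *$q$-colourable* if its vertices can be given at most $q$ colours so that no edge is monochromatic.

**Definition 6.** For $C\in\{\mathrm{KD5},\mathrm{KDB},\mathrm{KT}\}$ we define a bi-frame $\mathcal F_C(G)$. It has five special states $s,s',t_0,t_1,z$. For the sets $B$ and $U$ specified below,
$$R(s)=R(s')=R(t_0)=R(t_1)=B,\qquad R^\bullet(s)=B\cup U,\qquad R^\bullet(s')=B\cup U\cup\{z\}.$$
Below, $y$ ranges over $Y$ and $e$ over $E$.

- **KD5.** The other states are the elements of $Y\cup E$. Let $B=\{t_0,t_1\}$ and $U=E$. Put $R(y)=Y$, $R(e)=e$ and $R(z)=\{z\}$. For $x\notin\{s,s'\}$, put $R^\bullet(x)=S\setminus\{s,s'\}$.
- **KDB.** The other states are the elements of $Y\cup E$. Let $B=\{s,s',t_0,t_1\}$ and $U=E$. Put $R(y)=\{y\}\cup\{e\mid y\in e\}$, $R(e)=e$ and $R(z)=\{z\}$. Let $R^\bullet$ be the least symmetric relation containing $R$ and the prescribed arrows from $s$ and $s'$.
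- **KT.** The other states are the elements of $U=(Y\cup E)\times\{0,1\}$. Let $B=\{s,s',t_0,t_1\}$. Put
$$R(y,i)=\{(y,0),(y,1)\},\quad R(e,i)=\{(e,i)\}\cup(e\times\{i\}),\quad R(z)=\{z\}\cup(E\times\{0,1\}).$$
For $x\notin\{s,s'\}$, put $R^\bullet(x)=R(x)$.

In each case $\mathcal F_C(G)$ belongs to $C$. For Euclideanness in the first case, note that every $R(x)$ lies within one of the $R$-clusters $Y$, $B$, $\{z\}$, and every $R^\bullet(x)$ lies within the $R^\bullet$-cluster $S\setminus\{s,s'\}$.

Call a colouring of $\mathcal F_C(G)$ *separating* if it splits every state in $B\cup U$ but does not split $z$. If a list $\vec\chi$ is separating, then $I^R\vec\chi$ is true at $s'$ and false at $s$.

**Lemma 7.** Let $C\in\{\mathrm{KD5},\mathrm{KDB}\}$ and $k\ge1$, or let $C=\mathrm{KT}$ and $k=1$.

- (a) If $G$ is $2^k$-colourable, then $\mathcal F_C(G)$ has a separating colouring $c$ with at most $2^k$ colours and $c(s)=c(s')$.
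- (b) If $G$ is not $2^k$-colourable, then $s\equiv_ks'$ under every valuation with $s\approx s'$.

*Proof.* For (a), let $f$ be a colouring of $Y$ with no monochromatic edge. For KD5 and KDB, extend $f$ so that $c(t_0)\ne c(t_1)$ and $c(s)=c(s')$. For KT, take $f:Y\to\{0,1\}$. Give colour 1 to $t_0$ and to the states $(y,f(y))$, and colour 0 to all others. Each $(e,i)$ is split because $f$ takes the value $i$ on $e$, and the remaining conditions are clear.

For (b), suppose $s\not\equiv_ks'$. By Lemma 5 there is a separating colouring $c$ with at most $2^k$ colours. For KD5 and KDB, its restriction to $Y$ leaves no edge monochromatic.

For KT, we may assume that the colours are 0 and 1 and that $c$ is 0 on $R(z)$. Since $(y,0)$ is split, there is exactly one $i$ with $c(y,i)=1$; call it $f(y)$. Each $(e,i)$ has colour 0 and is split, so $f(y)=i$ for some $y\in e$. Hence $f$ takes both values on every edge, and $G$ is 2-colourable. ∎

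**Proposition 8.** Let $C$ be a standard class and $0\le k<h(C)$. Then arity $k+1$ has no definition in $\mathbf{IRI}_k$ over $C$.

*Proof.* For $k=0$, let $R$ be the equivalence relation with classes $\{s,t\}$ and $\{z\}$, and let $p$ be true only at $s$. Then $I^Rp$ is false at $s$ if $R^\bullet=R$, and true at $s$ if $R^\bullet$ is universal. Both bi-frames belong to every standard class, and the truth of $\mathcal L(I)$-formulas does not depend on $R^\bullet$.

Let $k\ge1$. Every class with $h(C)=\omega$ includes KD5 or KDB, so it suffices to treat the cases of Lemma 7. Let $G$ be the complete graph on $2^k+1$ vertices. There is a separating colouring $c$ with at most $2^{k+1}$ colours and $c(s)=c(s')$. For KD5 and KDB, this is Lemma 7(a) applied to $k+1$. For KT, give one colour to $R(z)$, a second to $\{t_0\}\cup(Y\times\{0\})$, and a third to the remaining states.

Let $p_1,\dots,p_{k+1}$ encode $c$, and let all other variables be false. Then $I^R(p_1,\dots,p_{k+1})$ distinguishes $s$ from $s'$, whereas $s\equiv_ks'$ by Lemma 7(b). ∎

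## 4 Definability

We now show that Prop. 8 cannot be extended. By Fact 3(c), it is enough to express $A\vec p$.

### 4.1 Transitive bi-frames

The following formula gives the answer to the first question whose answer is not known.

**Proposition 9.** Let $\chi=\bigvee_{j\le n}\big(p_j\land Ip_j\land\bigwedge_{i<j}\neg Ip_i\big)$. Then $A\vec p\leftrightarrow A\chi$ is valid on K4. Hence every arity has a definition in $\mathbf{IRI}_1$ over K4 of depth 2 with one Rumsfeld subformula.

*Proof.* Put $J(t)=\{j\mid t\vDash Ip_j\}$. If $tRu$, then $R(u)\subseteq R(t)$, and so $J(u)\subseteq J(t)$.

Suppose that $s\nvDash A\vec p$. Then $J(t)=\emptyset$ for some $t\in N(s)$. So $\chi$ is false throughout $R(t)$, and $s\nvDash A\chi$.

Suppose that $s\vDash A\vec p$, and let $t\in N(s)$. Then $R(t)$ is nonempty. Choose $u\in R(t)$ with $J(u)$ minimal. Since $R\subseteq R^\bullet$ and $R^\bullet$ is transitive, $u\in N(s)$, so $J(u)$ has a least element $j$. By minimality, $J(v)=J(u)$ for all $v\in R(u)$. Thus $\chi$ agrees with $p_j$ on $R(u)$. As $u\vDash Ip_j$ and $R(u)\subseteq R(t)$, the formula $\chi$ splits $t$. Therefore $s\vDash A\chi$. ∎

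### 4.2 Reflexive bi-frames

Put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. Let $\log^*n$ be the least $i$ with $n\le\exp_i(1)$.

On reflexive models, $\varphi\lor I\varphi$ says that $\varphi$ holds at some successor. Also, a colouring splits $t$ just when some successor of $t$ differs from $t$ in colour. We say that a colouring, specified for all reflexive models, has *depth $d$* if its colour classes are defined by fixed $\mathcal L(I)$-formulas of depth at most $d$. If it has at most $2^k$ colours, it can be encoded by a list of $k$ such formulas.

The next lemma carries out the reductions of [2, 9] within $\mathcal L(I)$.

**Lemma 10.** There is a colouring $g$ with colours $1,2,3$ and depth $\log^*n+7$ which, in every reflexive model, splits all states that $\vec p$ splits.

*Proof.* We use two operations. Each turns a colouring $c$ into a colouring $c'$ that splits all states split by $c$.

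*First operation.* Let $c$ be given by $(\varphi_1,\dots,\varphi_m)$. Let $j(t)$ be the least $j$ with $t\vDash I\varphi_j$, or 1 if there is none. Let $c'(t)$ be the pair consisting of $j(t)$ and the truth value of $\varphi_{j(t)}$ at $t$.

If $c$ splits $t$, then some $u\in R(t)$ disagrees with $t$ on $\varphi_{j(t)}$. Whether or not $j(u)=j(t)$, it follows that $c'(u)\ne c'(t)$. The depth increases by one, and the $2m$ new colours can be encoded by $\lceil\log_2m\rceil+1$ formulas.

If $m\le2^x+2$ for an integer $x\ge1$, then $\lceil\log_2m\rceil+1\le x+2$. So $\log^*n$ applications, starting from $\vec p$, leave a list of at most three formulas. One more application leaves at most six colours.

*Second operation.* Let $c$ have colours $1,\dots,q$, where $q\ge4$. Let $c_1(t)$ be the least colour other than $c(t)$ that occurs in $R(t)$. If there is none, let it be the least colour other than $c(t)$. Let $c_2(t)$ be the least value of $c_1(u)$ over all $u\in R(t)$ with $c(u)=c_1(t)$, or 1 if there is no such $u$. Put
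$$c'(t)=\begin{cases}c_1(t)&\text{if }c_1(t)\ne q,\\ \min\big(\{1,2,3\}\setminus\{c(t),c_2(t)\}\big)&\text{if }c_1(t)=q.\end{cases}$$
This removes the colour $q$ and increases the depth by two.

If $c$ splits $t$, there is $u\in R(t)$ with $c(u)=c_1(t)$ and $c_1(u)=c_2(t)$. Since $c_1(u)\ne c(u)$, we have $c_1(u)\neq c_1(t)$. There are three cases.

- If neither $c_1(t)$ nor $c_1(u)$ is $q$, then $c'(t)=c_1(t)\ne c_1(u)=c'(u)$.
- If $c_1(t)=q$, then $c'(u)=c_1(u)=c_2(t)\ne c'(t)$.
- If $c_1(u)=q$, then $c'(t)=c_1(t)=c(u)\ne c'(u)$.

So $c'$ splits $t$. Applying this operation for $q=6,5,4$ gives $g$, with total depth $\log^*n+1+6$. ∎

The colouring $g$ may also split states that $\vec p$ does not split, so it does not yet give a definition. We correct this by using several colourings, each of which keeps some of the original colours. We call the $2^n$ original colours *answers*.

**Proposition 11.**

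- (a) For $k\ge2$, arity $n$ has a definition in $\mathbf{IRI}_k$ over KT with at most $\lceil2^n/(2^k-3)\rceil$ Rumsfeld subformulas and depth at most $\log^*n+8$.
- (b) For $k\ge1$, arity $n$ has a definition in $\mathbf{IRI}_k$ over KTB with at most $\lceil2^n/(2^k-1)\rceil$ Rumsfeld subformulas and depth at most $\log^*n+10$.

*Proof.* Write $c_0$ for the colouring $\vec p$. Divide the answers into as few blocks as possible, of size at most $2^k-3$ in (a) and at most $2^k-1$ in (b). For each block $Q$ we construct a colouring $c_Q$ with at most $2^k$ colours such that

$(\ast)$ $c_Q$ agrees with $c_0$ on $X_0:=c_0^{-1}(Q)$, and $c_Q$ splits every state that $c_0$ splits.

Let $\vec\chi_Q$ encode $c_Q$. Then $A\vec p$ is equivalent to $\bigwedge_QA\vec\chi_Q$. From left to right, this is the second part of $(\ast)$. For the converse, suppose that $c_0$ has the constant value $a$ on $R(t)$ for some $t\in N(s)$. Then $c_Q$ does not split $t$, where $Q$ is the block containing $a$. So the required definition is
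$$I\vec p\land\neg\bigwedge_QA\vec\chi_Q.$$

For (a), let $c_Q$ be $c_0$ on $X_0$ and $g$ elsewhere, treating the colours of $g$ as three new colours. Suppose that $c_0$ splits $t$. If $R(t)$ contains some $u\in X_0$, then it also contains a state with a different answer, and $c_Q$ distinguishes that state from $u$. Otherwise $c_Q=g$ on $R(t)$, and Lemma 10 applies. The depth of $c_Q$ is $\log^*n+7$.

For (b), define successively, for $i=1,2,3$,
$$X_i=\{t\mid g(t)=i\text{ and }R(t)\cap(X_0\cup\dots\cup X_{i-1})=\emptyset\}.$$
By reflexivity, $X_0,\dots,X_3$ are disjoint. Fix $a_0\in Q$ and a new colour $\star$. Let $c_Q$ be $c_0$ on $X_0$, $a_0$ on $X_1\cup X_2\cup X_3$, and $\star$ elsewhere. Its depth is $\log^*n+9$. Suppose that $c_0$ splits $t$.

- If $c_Q(t)=\star$, then $t\notin X_{g(t)}$. So $t$ has a successor in some $X_j$, and the colour of that successor is not $\star$.
- If $t\in X_0$, take $u\in R(t)$ with $c_0(u)\ne c_0(t)$. If $u\in X_0$, we are done. Otherwise $uRt$ gives $c_Q(u)=\star$.
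- If $t\in X_i$ with $i\ge1$, take $u\in R(t)$ with $j:=g(u)\ne i$. The definition of $X_i$ gives $u\notin X_0$. Moreover $u\notin X_j$: this follows from $tRu$ if $j<i$, and from $uRt$ if $j>i$. So $c_Q(u)=\star$.

In every case $c_Q$ splits $t$. ∎

Props. 8, 9 and 11 together give the first main result.

**Theorem 12 (Hierarchy).** For a standard class $C$ and $0\le k<\omega$, the following are equivalent:

- (a) $k\ge h(C)$;
- (b) $\mathbf{IRI}_k$ is as expressive as $\mathbf{IRI}_{k+1}$ over $C$;
- (c) $\mathbf{IRI}_k$ is as expressive as $\mathbf{IRI}_\omega$ over $C$.

## 5 Lower Bounds

The definitions in Prop. 11 have a special form, with no nesting of Rumsfeld operators. The next lemma extracts colourings of the same kind from an arbitrary definition.

**Lemma 13.** Let $C$ be KT or KTB. Suppose that $\theta\in\mathbf{IRI}_k$ is a definition of arity $n$ over $C$, of depth $d$ and with $m$ Rumsfeld subformulas. Then there are $m$ lists, each of at most $k$ formulas of $\mathcal L(I)$ of depth less than $d$, with the following property.

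Let $\langle S,R,V\rangle$ be a reflexive model, symmetric if $C=\mathrm{KTB}$, and let $z$ be a state that $\vec p$ does not split. Then one of the lists splits every state that $\vec p$ splits, and does not split $z$.

*Proof.* Let $\psi^-$ be obtained from $\psi$ by recursively replacing each $I^R\vec\chi$ with $I\vec\chi$. We take the lists $\vec\chi^{\,-}$, where $I^R\vec\chi$ ranges over the Rumsfeld subformulas of $\theta$.

Given the model and $z$, let $U$ be the set of states split by $\vec p$. Add four states $s,s',t,o$. Put $R(s)=R(s')=R(t)=B:=\{s,s',t\}$ and $R(o)=\{o\}$. Make $p_1$ true at $t$, and make no other variable true at a new state. Let $R^\bullet$ be the least symmetric relation containing
$$R\ \cup\ (\{s,s'\}\times U)\ \cup\ \{(s',z)\}\ \cup\ (S\times\{o\}),$$
where $S$ is the set of old states.

The resulting bi-frame is in $C$, with $R^\bullet(s)=B\cup U$ and $R^\bullet(s')=B\cup U\cup\{z\}$. So $I^R\vec p$, and hence $\theta$, is false at $s$ and true at $s'$. By Lemma 5, $\theta$ has a subformula $I^R\vec\chi$ such that $\vec\chi$ splits every state of $U$ but not $z$.

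No colouring splits $o$, and $o$ is $R^\bullet$-accessible from every old state. Hence $I^R\vec\psi$ and $I\vec\psi$ agree on $S$, for every list $\vec\psi$. As $S$ is closed under $R$, induction shows that each formula $\psi$ has the same truth values on $S$ as $\psi^-$ has in the original model. Thus $\vec\chi^{\,-}$ is as required. ∎

In the models below, all variables other than $p_1,\dots,p_n$ are false, so the valuation is specified by giving each state an answer.

### 5.1 The number of Rumsfeld subformulas

**Proposition 14.** Let $n>k$. A definition of arity $n$ in $\mathbf{IRI}_k$ has at least $2^n/(2^k-3)$ Rumsfeld subformulas over KT (for $k\ge2$), and at least $2^n/(2^k-1)$ over KTB (for $k\ge1$).

*Proof.* For KT, let $W$ be the set of infinite sequences $w=w_0w_1\dots$ of answers in which consecutive entries differ. Give $w$ the answer $w_0$, and put $R(w)=\{w,\sigma w\}$, where $\sigma w=w_1w_2\dots$. Let $W_a=\{w\mid w_0=a\}$. For each answer $a$, add a state $z_a$ with answer $a$ and $R(z_a)=\{z_a\}\cup W_a$.

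The states split by $\vec p$ are exactly those of $W$. By Lemma 13, for each $a$ one of the $m$ lists splits every state of $W$ and is constant on $W_a$.

Let $c$ be one of the lists that split every state of $W$. Let $Q$ be the set of answers $a$ such that $c$ has a constant value $v_a$ on $W_a$. If $a\in Q$ and $w\in W\setminus W_a$, then $c(w)\ne v_a$, because the state $aw$ is split. In particular the values $v_a$ are distinct, so $|Q|\le2^k$.

Since $n>k\ge2$, there are three answers $b_1,b_2,b_3$ outside $Q$. The periodic sequence $b_1b_2b_3b_1b_2b_3\dots$ and its two shifts form a directed triangle. They therefore receive three different colours, none of which is a $v_a$. Hence $|Q|\le2^k-3$, and $m(2^k-3)\ge2^n$.

For KTB, take states $z_a,x_a$ for each answer $a$, and states $u_{ab},y_{ab}$ for each ordered pair of distinct answers. Each state has its first subscript as its answer. Let $R$ be the reflexive symmetric closure of the pairs
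$$(z_a,u_{ab}),\qquad(z_a,y_{ab}),\qquad(u_{ab},u_{ba}),\qquad(y_{ab},x_b).$$
Then $\vec p$ splits every $u_{ab}$ and $y_{ab}$, and no $z_a$.

Let $c$ be one of the lists that split every $u_{ab}$ and $y_{ab}$. Let $Q$ be the set of $a$ such that $c$ has a constant value $v_a$ on $R(z_a)$. Since $R(u_{ab})=\{u_{ab},z_a,u_{ba}\}$, the values $v_a$ are distinct. So $|Q|\le2^k<2^n$, and we can choose $b\notin Q$. Since $R(y_{ab})=\{y_{ab},z_a,x_b\}$, we have $c(x_b)\ne v_a$ for all $a\in Q$. Hence $|Q|\le2^k-1$, and Lemma 13 gives $m(2^k-1)\ge2^n$. ∎

### 5.2 Modal depth

We need the standard bound on colourings of shift graphs, in the form that underlies Linial's theorem [12]. We include its short proof.

**Lemma 15.** Let $r\ge1$, and let $f$ assign one of $\ell$ colours to each increasing $r$-tuple from a linearly ordered set of size $q$. Suppose that $f(x_0,\dots,x_{r-1})\ne f(x_1,\dots,x_r)$ whenever $x_0<\dots<x_r$. Then $q\le\exp_{r-1}(\ell)$.

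*Proof.* If $r=1$, then $f$ is injective. If $r>1$, put
$$f'(x_1,\dots,x_{r-1})=\{f(x_1,\dots,x_{r-1},y)\mid y>x_{r-1}\}.$$
For $x_0<\dots<x_{r-1}$, the colour $f(x_0,\dots,x_{r-1})$ belongs to $f'(x_0,\dots,x_{r-2})$ but not to $f'(x_1,\dots,x_{r-1})$. So the induction hypothesis applies to $f'$, which has at most $2^\ell$ colours. ∎

**Proposition 16.** Let $k\ge1$, and let $d$ be the depth of a definition of arity $n$ in $\mathbf{IRI}_k$. Over KT we have $d\ge\log^*n-\log^*k+1$. Over KTB we have $2d\ge\log^*n-\log^*(2k)+1$.

*Proof.* Order the answers linearly. For KT, use the first model in the proof of Prop. 14. Lemma 13 gives a list $c$ of at most $k$ formulas of $\mathcal L(I)$, of depth less than $d$, that splits every $w\in W$. Thus $c(w)\ne c(\sigma w)$.

By induction on depth, $c(w)$ depends only on $w_0,\dots,w_{d-1}$. Every increasing tuple begins some member of $W$, so Lemma 15 gives $2^n\le\exp_{d-1}(2^k)$. This means that $n\le\exp_{d-1}(k)$, and hence $\log^*n\le d-1+\log^*k$.

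For KTB, take instead the two-sided sequences $(w_i)_{i\in\mathbb Z}$ in which consecutive entries differ. Give $w$ the answer $w_0$, and put $R(w)=\{\sigma^{-1}w,w,\sigma w\}$. Add a state $z$ with $R(z)=\{z\}$. Lemma 13 again gives a list $c$ that splits every $w$, and now $c(w)$ depends only on $w_{1-d},\dots,w_{d-1}$.

Put $f(w)=(c(w),c(\sigma w))$. This depends on $2d$ consecutive entries and takes at most $2^{2k}$ values. Since $c$ splits $w$, we have $f(\sigma^{-1}w)\ne f(w)$. Lemma 15 gives $n\le\exp_{2d-1}(2k)$, and the bound follows. ∎

Combining Props. 11, 14 and 16, we obtain the second main result.

**Theorem 17 (Cost of definitions).** Consider the definitions of arity $n$ in $\mathbf{IRI}_k$, where $n>k$.

- (a) Over KT, for $k\ge2$, the least number of Rumsfeld subformulas is $\lceil2^n/(2^k-3)\rceil$. The least depth $d$ satisfies
$$\log^*n-\log^*k+1\le d\le\log^*n+8.$$
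- (b) Over KTB, for $k\ge1$, the least number of Rumsfeld subformulas is $\lceil2^n/(2^k-1)\rceil$. The least depth $d$ satisfies
$$\tfrac12\big(\log^*n-\log^*(2k)+1\big)\le d\le\log^*n+10.$$

In each case, a single definition attains the least number and meets the upper bound on depth.

For $k=h(C)$, both numbers equal $2^n$. Since we count distinct subformulas, sharing repeated subformulas cannot avoid the exponential cost.

## 6 Applications

The undefinability proofs in [5] use the $\Delta$-bisimulations of [6], which are given by first-order back-and-forth conditions and preserve $\mathcal L(I)$. We now determine when $\mathbf{IRI}_k$, and in particular $\mathbf{IRI}$, has a notion of this kind. Our definition allows infinitely many conditions and arbitrary auxiliary relations. As with ordinary bisimulations and $\Delta$-bisimulations, the valuation enters only through agreement on variables.

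**Definition 18.** A *first-order notion of bisimulation* is a first-order theory $\Theta$ in a countable vocabulary that includes the binary symbols $R,R^\bullet,\approx,Z$. Pointed bi-models $(\mathcal M,s)$ and $(\mathcal M',s')$ are *$\Theta$-bisimilar* if the structure $\langle S,R,R^\bullet,\approx\rangle$ of their disjoint union has an expansion to a model of $\Theta$ with $sZs'$.

The notion is *adequate* for $\mathbf{IRI}_k$ over $C$ if, among pointed bi-models based on $C$,

- (Soundness) any two $\Theta$-bisimilar ones are $\mathbf{IRI}_k$-equivalent;
- (Completeness) any two finite $\mathbf{IRI}_k$-equivalent ones are $\Theta$-bisimilar.

We begin with a notion for the whole of $\mathbf{IRI}_\omega$.

**Definition 19.** Let $Z$ be an equivalence relation on a bi-model. A state is *unsettled* if it has two successors that are not $Z$-related. Write $t\sqsubseteq t'$ if every successor of $t$ is $Z$-related to a successor of $t'$. We call $Z$ a *Rumsfeld bisimulation* if, whenever $sZs'$:

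- (B1) $s\approx s'$;
- (B2) if $s$ is unsettled, then $s\sqsubseteq s'$;
- (B3) if all states in $N(s)$ are unsettled, then for each $t'\in N(s')$ there is $t\in N(s)$ with $t\sqsubseteq t'$.

These conditions form one first-order sentence without auxiliary symbols.

**Lemma 20.** States related by a Rumsfeld bisimulation agree on $\mathbf{IRI}_\omega$.

*Proof.* We use induction on formulas. Suppose that the list $\vec\varphi$ is constant on $Z$-classes. If it splits $t$, then $t$ is unsettled, and it also splits every $t'$ with $t\sqsubseteq t'$. So, when $sZs'$, (B2) transfers $I\vec\varphi$ from $s$ to $s'$, and (B3) transfers $A\vec\varphi$. The converse directions hold because $Z$ is symmetric. Fact 3(c) then covers $I^R\vec\varphi$. ∎

In complexity statements, a finite bi-model is given by listing its relations and the finitely many variables true at each state.

**Proposition 21.** On a finite bi-model, $\equiv_\omega$ is a Rumsfeld bisimulation and is computable in polynomial time. For each finite $k\ge1$, deciding $\equiv_k$ is in coNP.

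*Proof.* Let $1\le k\le\omega$, and start with $Z={\approx}$. A *refinement step* chooses a colouring $c$ that is constant on $Z$-classes and has at most $2^k$ colours, with no bound if $k=\omega$. It then subdivides the classes by the two sets
$$\{t\mid c\text{ splits }t\},\qquad\{t\mid c\text{ splits every state in }N(t)\}.$$
By finiteness and Fact 3, all classes remain $\mathbf{IRI}_k$-definable. So ${\equiv_k}\subseteq Z$ throughout. If no step properly refines $Z$, then induction on formulas gives $Z\subseteq{\equiv_k}$. There can be fewer than $|S|$ proper refinements. Hence $s\not\equiv_ks'$ is certified by a sequence of fewer than $|S|$ colourings, which proves membership in coNP.

For $k=\omega$, only $|S|$ colourings need be tried at each stage. For a state $t'$, let $c_{t'}$ give one common colour to all $Z$-classes that meet $R(t')$, and a separate colour to every other class. Then $c_{t'}$ does not split $t'$. However, it splits every unsettled $t$ with $t\not\sqsubseteq t'$. Indeed, such a $t$ has a successor in a separately coloured class, and another successor outside that class.

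So a failure of (B2) makes $c_{s'}$ refine $Z$ properly, and a failure of (B3) at $t'$ makes $c_{t'}$ do so. Once no $c_{t'}$ refines $Z$, the relation $Z$ is a Rumsfeld bisimulation. By Lemma 20 it then equals $\equiv_\omega$. ∎

For the negative direction we use two classical results. First, for every fixed $q\ge2$, it is NP-complete whether a finite hypergraph with edges of size two or three is $q$-colourable [8, problems SP4 and GT4]. Second, for all $q$ and $\ell$ there is a finite graph that is not $q$-colourable and has no cycle of length at most $\ell$ [4].

**Proposition 22.** Let $C$ be a standard class and $1\le k<h(C)$. Then deciding $\equiv_k$ on finite pointed bi-models based on $C$ is coNP-hard, and no first-order notion of bisimulation is adequate for $\mathbf{IRI}_k$ over $C$.

*Proof.* Both claims pass from a class to any larger class, so it suffices to treat the cases of Lemma 7. Call a valuation on $\mathcal F_C(G)$ *discrete* if $s\approx s'$ and no other two distinct states agree on all variables.

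For finite $G$, let $\mathcal M_G$ be $\mathcal F_C(G)$ with the discrete valuation that gives each state its own variable, except that $s$ and $s'$ share one. Every colouring with at most $2^k$ colours and $c(s)=c(s')$ is then encoded by $k$ propositional formulas. By Lemma 7,
$$(\mathcal M_G,s)\equiv_k(\mathcal M_G,s')\quad\text{iff}\quad G\text{ is not }2^k\text{-colourable}.$$
Since $\mathcal M_G$ is computable in polynomial time, this proves coNP-hardness.

Now suppose that $\Theta$ is adequate. For a graph $G$, let $\mathcal D(G)$ consist of two disjoint copies of $\mathcal F_C(G)$. Let $\approx$ relate two of its elements iff they are copies of the same state, or both are copies of members of $\{s,s'\}$. This is the agreement relation whenever the two copies carry the same discrete valuation.

Add finitely many fresh symbols to name the special states, the parts of Def. 6, the incidence of vertices and edges, and the correspondences between copies. The following can then be written as a countable first-order theory:

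1. the structure is $\mathcal D(G)$ for some graph $G$;
2. $\Theta$ holds, and $Z$ relates $s$ in the first copy to $s'$ in the second;
3. for each $\ell\ge3$, the graph $G$ has no cycle of length $\ell$.

Every finite part of this theory has a model. Indeed, take a finite graph $G$ that has no short cycles and is not $2^k$-colourable. Then $(\mathcal M_G,s)\equiv_k(\mathcal M_G,s')$, and completeness supplies the expansion required in item 2.

By compactness and the Löwenheim–Skolem theorem, the whole theory has a countable model. Its graph $G$ has no cycles, so it is 2-colourable. By Lemma 7(a), $\mathcal F_C(G)$ has a separating colouring $c$ with two colours and $c(s)=c(s')$. Let $p_1$ encode $c$, and use the remaining variables to make the valuation discrete.

In the resulting bi-model $\mathcal M$, item 2 shows that $(\mathcal M,s)$ and $(\mathcal M,s')$ are $\Theta$-bisimilar. But $I^Rp_1$ distinguishes them, contrary to soundness. ∎

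By Thm. 12, $\equiv_k$ coincides with $\equiv_\omega$ over $C$ when $k\ge h(C)$. Lemma 20 and Props. 21 and 22 therefore give the third main result.

**Theorem 23 (Bisimulations).** Let $C$ be a standard class and $1\le k<\omega$.

- (a) If $k\ge h(C)$, then Rumsfeld bisimulation is adequate for $\mathbf{IRI}_k$ over $C$. Moreover, $\mathbf{IRI}_k$-equivalence of finite pointed bi-models based on $C$ is decidable in polynomial time.
- (b) If $k<h(C)$, then no first-order notion of bisimulation is adequate for $\mathbf{IRI}_k$ over $C$. Moreover, that equivalence problem is coNP-complete.

In particular, $\mathbf{IRI}$ falls under (b) over K, KD, KT, KB, KDB, K5 and KD5, and under (a) over the other eight standard classes.

## 7 Concluding words

We have located Fan's undefinability result within a hierarchy. On arbitrary and on serial proper bi-frames it is the first of infinitely many separations. On reflexive proper bi-frames exactly one more separation holds. On $\mathbf{S4}$ proper bi-frames, the setting closest to Fine's, it is the only one, since Rumsfeld ignorance of any list is definable by Rumsfeld ignorance of a single question. Above level 0, first-order bisimulations become available exactly where the hierarchy stops.

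Some questions remain. Over KTB, our bounds on the least depth differ asymptotically by a factor of two. The proof of Prop. 22 uses unboundedly many propositional variables, and we have not determined what happens with a fixed finite number. Finally, Fan also considers bi-frames with $R^\bullet\subseteq R$, for which the height of the hierarchy is still to be worked out.

## References

[1] J. van Benthem, B. ten Cate and X. Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.

[2] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70:32–53, 1986.

[3] Y. Ding and Y. Yang. A general theory of propositional modal bundled modalities. arXiv:2603.26268, 2026.

[4] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

[5] J. Fan. Axiomatizing Rumsfeld ignorance. arXiv:2507.17776, 2025.

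[6] J. Fan, Y. Wang and H. van Ditmarsch. Almost necessary. In *Advances in Modal Logic*, volume 10, pages 178–196, 2014.

[7] K. Fine. Ignorance of ignorance. *Synthese*, 195:4031–4045, 2018.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] A. V. Goldberg, S. A. Plotkin and G. E. Shannon. Parallel symmetry-breaking in sparse graphs. *SIAM Journal on Discrete Mathematics*, 1:434–446, 1988.

[10] H. H. Hansen, C. Kupke and E. Pacuit. Neighbourhood structures: bisimilarity and basic model theory. *Logical Methods in Computer Science*, 5(2), 2009.

[11] L. Hella, M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela and J. Virtema. Weak models of distributed computing, with connections to modal logic. *Distributed Computing*, 28:31–53, 2015.

[12] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21:193–201, 1992.

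[13] M. Naor and L. Stockmeyer. What can be computed locally? *SIAM Journal on Computing*, 24:1259–1277, 1995.
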